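\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Constant Fit and Minimax Regret in Continuous-Time Distributed Seeking of Variational Generalized Nash Equilibria of Online Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies continuous-time distributed seeking of the Variational Generalized Nash Equilibrium (VGNE) of an online game with time-varying coupling constraints. Chen, Qian, Dang and Qin obtained constant regret and $\mathcal{O}(\sqrt T)$ fit under a hypothesis that forces the condition number of the game below two. The algorithm proposed here keeps the fit below any prescribed constant, on every time interval and for every condition number, without Slater's condition. Its gains grow at most like $\log^2t$. Its regret is constant whenever $L\le2m$, where $m$ is the strong monotonicity constant and $L$ is the smoothness of each cost in the player's own action. Both results are sharp. For $L>2m$ and identical action sets, the minimax regret is $(L/2-m)\rho^2T+\mathcal{O}(1)$, where $\rho$ is the radius of the joint action set, and the algorithm attains it. If the actions move at speed $\mathcal{O}(v(t))$, the best dimension-independent fit compatible with constant regret has order $1+\int_1^T\mathrm{d}t/(tv(t))$. An Uncrewed Aerial Vehicle (UAV) swarm game and a Nash-Cournot game illustrate the enlarged scope.
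\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{ames} in which selfish players draw on common resources couple the players twice, through their costs and through their constraints. The usual solution concept for them is the VGNE, at which all players face the same price for each resource \cite{FK}. When costs and constraints change unpredictably, an algorithm is judged by its regret, which compares its costs with those at an equilibrium chosen in hindsight, and by its fit, which accumulates constraint violation. Distributed discrete-time algorithms with sublinear guarantees of this kind appear in \cite{Lu,Meng}.

In continuous time, Paternain and Ribeiro \cite{PR} showed that a saddle-point flow has constant regret and sublinear fit for one decision maker. Networked versions followed in \cite{PLZR,YLLX}. The work closest to this paper is that of Chen, Qian, Dang and Qin \cite{CQDQ}, who treat games. Their main theorem gives constant regret and $\mathcal{O}(\sqrt T)$ fit provided that
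\begin{equation}\label{old}
m+m_0/2>l.
\end{equation}
Here $m$ and $l$ are the strong monotonicity and Lipschitz constants of the pseudo-gradient, and $m_0$ is the smallest strong convexity constant of a cost in its own action. Since $m_0\le l$, condition \eqref{old} forces $l<2m$.

Constraint violation has also been studied intensively for a single learner in discrete time. Exponential potentials give $\mathcal{O}(\sqrt T)$ regret and $\mathcal{O}(\sqrt T\log T)$ violation without Slater's condition \cite{SV,YLL}. For strongly convex costs, both can be made $\mathcal{O}(\log T)$, with dimension-dependent constants, by storing all past constraints; see \cite{SC} and the work of Sarkar and Sinha discussed there. These results use a stricter notion of violation, but they concern neither games nor networks, and their bounds grow with $T$. Thus two questions remain: for which games is constant regret possible, and can the fit be constant too?

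The contributions are as follows (see Table~\ref{tab}).
\begin{enumerate}
\item A distributed algorithm is given whose fit is at most any prescribed $\varepsilon>0$ on every time interval. It exchanges the same variables as the algorithm of \cite{CQDQ}, and has the same regret bound under the weaker condition $L\le2m$, which leaves $l/m$ unrestricted (Theorem~\ref{main}).
\item The condition $L\le2m$ cannot be weakened. Beyond it, every algorithm has linear worst-case regret, even a centralized and randomized one. The proposed algorithm attains the exact optimal slope (Theorem~\ref{lowreg}).
\item The speed needed for constant fit is determined. Constant regret and constant fit are achievable at speed $\mathcal{O}(v(t))$, uniformly in the dimension, if and only if $\int_1^\infty\mathrm{d}t/(tv(t))<\infty$ (Corollaries~\ref{speed} and~\ref{iff}).
\end{enumerate}

\begin{table*}[t]
\centering
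\caption{Continuous-time guarantees for online games with coupling constraints. Here $\kappa=[L-2m]_+$.}\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Condition on the constants & Regret & Fit\\
\midrule
Chen et al. \cite{CQDQ} & $m+m_0/2>l$ & $\mathcal{O}(1)$ & $\mathcal{O}(\sqrt T)$\\
Theorem \ref{main} & $L\le2m$ (sharp) & $\mathcal{O}(1)$ & $\le\varepsilon$\\
Theorem \ref{main} & none & $\frac\kappa2\rho^2T+\mathcal{O}(1)$ (minimax) & $\le\varepsilon$\\
Corollary \ref{speed}, speed $\mathcal{O}(v(t))$ & none & $\frac\kappa2\rho^2T+\mathcal{O}(1)$ & $\mathcal{O}\big(1+\int_1^T\frac{\mathrm{d}t}{tv(t)}\big)$\\
\bottomrule
\end{tabular}
\end{table*}

Section~\ref{PF} collects the tools and states the problem. Section~\ref{MR} contains the algorithm and the two lower bounds. Section~\ref{EX} treats two examples, and Section~\ref{CO} concludes.

\emph{Notation:} $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $\|\cdot\|_1$ is the $1$-norm, and $\one$ is a vector of ones. Vector inequalities and $[\cdot]_+=\max\{0,\cdot\}$ are componentwise. The set $\Sgn(u)$ is $\{u/\|u\|\}$ for $u\ne0$ and the closed unit ball for $u=0$. Its componentwise version is $\sgn$. ``Absolutely continuous'' is abbreviated to a.c.

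\section{Preliminaries and Problem Formulation}\label{PF}
\subsection{Graph Theory}
The players $\mathcal V=\{1,\dots,N\}$ communicate over a connected undirected graph with edge set $\mathcal E$. The neighbors of $i$ form the set $\mathcal N_i$. If $\sigma^{ij}=-\sigma^{ji}$ on every edge, then for any vectors $z_i$,
\begin{equation}\label{edge}
\sum_i\sum_{j\in\mathcal N_i}\langle z_i,\sigma^{ij}\rangle=\sum_{\{i,j\}\in\mathcal E}\langle z_i-z_j,\sigma^{ij}\rangle .
\end{equation}

\subsection{Operator Theory}
Let $S$ be nonempty, closed and convex, with projection $P_S$. For $z\in S$, let $\Pi_S[z,w]$ be the projection of $w$ on the tangent cone of $S$ at $z$. By Moreau's decomposition, $w-\Pi_S[z,w]$ is normal to $S$ at $z$, so
\begin{equation}\label{proj}
\langle z-y,\Pi_S[z,w]\rangle\le\langle z-y,w\rangle\qquad(y\in S).
\end{equation}
For $S=\R^q_{\ge0}$ one has $\Pi_S[z,w]\ge w$, with equality in each component where $z$ is positive. The next two lemmas are standard.

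\begin{lem}\label{exist}
Let $\mathcal H(t,z)=f(t,z)+\mathcal S(z)$ for $z\in S$. Suppose $f$ is measurable in $t$, continuous in $z$ and bounded on bounded sets, and $\mathcal S$ is upper semicontinuous with nonempty compact convex values. From every $(t_0,z_0)$ with $z_0\in S$ there starts a local a.c.\ curve in $S$ such that, for a.e.\ $t$, $\dot z=\Pi_S[z,w]$ for some $w\in\mathcal H(t,z)$.
\end{lem}
\begin{proof}
Let $\Lambda$ bound $\mathcal H$ near $(t_0,z_0)$, and consider
\[
\dot z\in\mathcal H(t,P_Sz)-\Lambda\,\partial\dist(z,S).
\]
The right side is locally bounded, measurable in $t$ and upper semicontinuous in $z$, with nonempty compact convex values. Such an inclusion has a local a.c.\ solution \cite[\S7]{Fil}. Outside $S$, the derivative of $\dist(z,S)$ is at most $\|w\|-\Lambda\le0$, so $z$ stays in $S$. Hence $w-\dot z$ is a normal vector. For a.e.\ $t$ both $\pm\dot z$ are tangent, so $\dot z\perp w-\dot z$. Moreau's decomposition gives $\dot z=\Pi_S[z,w]$.
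\end{proof}

\begin{lem}\label{cheb}
The center of the smallest ball containing a compact set is a convex combination of points of the set that lie on the boundary of that ball.
\end{lem}
\begin{proof}
Otherwise a hyperplane strictly separates the center from these points. A small shift of the center toward the hyperplane would then reduce the radius.
\end{proof}

\subsection{Online Noncooperative Game}
The model is that of \cite{CQDQ}. Player $i$ chooses $x_i\in\Omega_i\subset\R^{p_i}$ and pays $J_i(t,x_i,x_{-i})$. Put $x=\col(x_1,\dots,x_N)\in\R^p$ and $\Omega=\prod_i\Omega_i$. The coupling constraint is
\[
g(t,x):=\sum_{i=1}^Ng_i(t,x_i)\le\mathbf 0_q,
\]
and the pseudo-gradient is $F=\col(\partial_{x_1}J_1,\dots,\partial_{x_N}J_N)$.

\begin{assum}\label{A1}
Each $\Omega_i$ is nonempty, compact and convex. The functions $J_i$ and the components of $g_i$ are measurable in $t\ge0$, and convex and continuously differentiable in $x_i$. The map $F(t,\cdot)$ is $l$-Lipschitz and $m$-strongly monotone on $\R^p$, with $m>0$. There are $G,K_g>0$ such that $\|F\|\le G$, $\|\partial_{x_i}g_i\|\le G$ and $\|g_i\|\le K_g$ on $\Omega$ for all $t$.
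\end{assum}
\begin{assum}\label{A2}
For the horizon $T>0$ under consideration, the set $\Omega^\flat=\{y\in\Omega: g(t,y)\le\mathbf 0_q\ \forall t\in[0,T]\}$ is nonempty.
\end{assum}

Compactness is implicit in \cite{CQDQ}, where the costs are both strongly convex and bounded on the action sets.

\begin{definition}
The VGNE is the unique $x^*\in\Omega^\flat$ with $\langle\int_0^TF(t,x^*)\dd t,\,y-x^*\rangle\ge0$ for all $y\in\Omega^\flat$.
\end{definition}

Let $L\le l$ be a common Lipschitz constant of the maps $x_i\mapsto\partial_{x_i}J_i(t,x_i,x_{-i})$. Let $c_i$ and $\rho_i$ be the center and radius of the smallest ball containing $\Omega_i$. By Lemma~\ref{cheb}, $c_i\in\Omega_i$. Define
\[
\kappa=[L-2m]_+,\quad c=\col(c_1,\dots,c_N),\quad\rho^2=\sum_i\rho_i^2 .
\]

\subsection{Performance Metrics}
Write $\bar{\mathcal R}(t,x,y)=\sum_i[J_i(t,x_i,y_{-i})-J_i(t,y)]$. The regret and fit of \cite{CQDQ} are
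\begin{align*}
\mathcal R^T&=\int_0^T\bar{\mathcal R}(t,x(t),x^*)\dd t,\\
\mathcal F^T&=\Big\|\Big[\int_0^Tg(t,x(t))\dd t\Big]_+\Big\|.
\end{align*}
The upper bounds below hold for the larger quantity
\[
\mathcal F^T_{\max}=\max_{0\le t_1\le t_2\le T}\Big\|\Big[\int_{t_1}^{t_2}g(t,x(t))\dd t\Big]_+\Big\|,
\]
in which early slack cannot hide a later period of violation.

\section{Main Results}\label{MR}
This section first presents the algorithm and its guarantees. It then shows that the regret is optimal, and finally relates the fit to the speed of the players.

\subsection{Continuous-Time VGNE Seeking Algorithm}
Player $i$ keeps an estimate $\Upsilon^i=\col(\Upsilon^i_1,\dots,\Upsilon^i_N)$ of $x$ with $\Upsilon^i_i=x_i$, a multiplier $\mu_i\in\R^q_{\ge0}$, and a scalar $\theta_i\ge0$ that is never transmitted. Put $\Upsilon=\col(\Upsilon^1,\dots,\Upsilon^N)$ and $\Upsilon^*=\one_N\otimes x^*$.

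Let $\hat\Omega_r$ be the convex hull of $\Omega_r$ and the initial estimates $\Upsilon^i_r(0)$, $i\in\mathcal V$. Let $D>0$ bound the diameter of $\hat\Omega=\prod_r\hat\Omega_r$, and set
\begin{gather*}
B=9NqD^2,\qquad K=(G+\kappa D)D,\\
\omega(\mu_i)=K_g\Big[\frac{\mu_i}{2D}-\one_q\Big]_+ .
\end{gather*}
Fix a continuous nondecreasing gain $h:[0,\infty)\to(0,\infty)$ and constants
\begin{equation}\label{gains}
k\ge\sqrt N\,lD,\qquad K_\mu\ge2NK_g .
\end{equation}
The algorithm is
\begin{equation}\label{algo}
\left\{\begin{aligned}
\dot x_i={}&\Pi_{\Omega_i}\Big[x_i,\,-e^{-\theta_i}\big(\partial_{x_i}J_i(t,\Upsilon^i)+\kappa(x_i-c_i)\big)\\
&\quad-h(\theta_i)\,\partial_{x_i}g_i(t,x_i)^\top\mu_i\\
&\quad-k\textstyle\sum_{j\in\mathcal N_i}\Sgn(\Upsilon^i_i-\Upsilon^j_i)\Big],\\
\dot\Upsilon^i_r={}&-k\textstyle\sum_{j\in\mathcal N_i}\Sgn(\Upsilon^i_r-\Upsilon^j_r),\qquad r\ne i,\\
\dot\mu_i={}&h(\theta_i)\,\Pi_{\R^q_{\ge0}}\Big[\mu_i,\,g_i(t,x_i)-\omega(\mu_i)\\
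&\quad-K_\mu\textstyle\sum_{j\in\mathcal N_i}\sgn(\mu_i-\mu_j)\Big],\\
\dot\theta_i={}&\tfrac{N}{2B}\,h(\theta_i)\,\mu_i^\top\omega(\mu_i),
\end{aligned}\right.
\end{equation}
started from $x(0)\in\Omega$, $\mu_i(0)=\mathbf 0_q$ and $\theta_i(0)=0$. It does not use $T$. As in Filippov's convention, a solution is an a.c.\ curve with $x\in\Omega$ and $\mu_i\ge0$ that satisfies \eqref{algo} at a.e.\ $t$ for some selections
\begin{align*}
\sigma^{ij}_r&=-\sigma^{ji}_r\in\Sgn(\Upsilon^i_r-\Upsilon^j_r),\\
\zeta^{ij}&=-\zeta^{ji}\in\sgn(\mu_i-\mu_j).
\end{align*}

The leakage $\omega$ keeps the multipliers bounded, and $\theta_i$ records what has leaked. Persistent violation therefore lowers the weight $e^{-\theta_i}$ of the cost and raises the gain $h(\theta_i)$ of the constraint loop. The term $\kappa(x_i-c_i)$ is present only if $L>2m$.

\begin{rem}
Several ingredients are borrowed. The estimates follow \cite{GP,CQDQ}, signum consensus is used in \cite{CCR,YLLX,CQDQ}, and the quadratic function $V$ below is that of \cite{CQDQ}. Weighting the constraints exponentially against the cost comes from \cite{SV}. Subtracting a term from the dual update to pay for a shrinking step size appears, in discrete time, in \cite{YLL}. The dead zone in $\omega$ resembles the switching $\sigma$-modification of adaptive control \cite{IS}, and the state-dependent gain is in the spirit of funnel control \cite{IRS}.
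\end{rem}

The first lemma shows where the threshold $L=2m$ arises. Put $\tilde F(t,x)=F(t,x)+\kappa(x-c)$.

\begin{lem}\label{gap}
Under Assumption \ref{A1}, for all $x,y\in\Omega$,
\[
\bar{\mathcal R}(t,x,y)\le\langle\tilde F(t,x),x-y\rangle+\tfrac\kappa2\rho^2 .
\]
\end{lem}
\begin{proof}
Smoothness in each player's own action, followed by strong monotonicity, gives
\begin{align*}
\bar{\mathcal R}(t,x,y)&\le\langle F(t,y),x-y\rangle+\tfrac L2\|x-y\|^2\\
&\le\langle F(t,x),x-y\rangle+\tfrac\kappa2\|x-y\|^2 .
\end{align*}
Now use $\|x-y\|^2=2\langle x-c,x-y\rangle+\|y-c\|^2-\|x-c\|^2$ and $\|y-c\|\le\rho$.
\end{proof}

\begin{lem}\label{inv}
Under Assumption \ref{A1} and \eqref{gains}, every solution of \eqref{algo} has the following properties on its interval of existence.
\begin{enumerate}
\item[(a)] $\Upsilon^i(t)\in\hat\Omega$ for all $i$.
\item[(b)] All $\mu_i$ equal one function $\bar\mu$, with values in $[0,4D]^q$.
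\item[(c)] All $\theta_i$ equal one nondecreasing function $\theta$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Fix $r$. The function $\psi=\frac12\dist(\cdot,\hat\Omega_r)^2$ is convex and $C^1$, and $\nabla\psi(\Upsilon^r_r)=0$ because $x_r\in\Omega_r$. By \eqref{edge},
\[
\frac{\mathrm d}{\mathrm dt}\sum_i\psi(\Upsilon^i_r)=-k\!\sum_{\{i,j\}\in\mathcal E}\!\langle\nabla\psi(\Upsilon^i_r)-\nabla\psi(\Upsilon^j_r),\sigma^{ij}_r\rangle .
\]
Each inner product is nonnegative: either $\Upsilon^i_r=\Upsilon^j_r$, or $\sigma^{ij}_r$ is a positive multiple of their difference and $\nabla\psi$ is monotone. So $\sum_i\psi(\Upsilon^i_r)$ stays at zero.

(b) Fix one of the $q$ components and drop its index. The functions $\mu^+=\max_i\mu_i$ and $\mu^-=\min_i\mu_i$ are a.c. Let $S^\pm(t)$ be the sets of players attaining them, and let $e^\pm$ count the edges leaving $S^\pm$. For $i\in S^\pm(t)$, the function $\mu^\pm-\mu_i$ has an extremum at $t$. Hence, for a.e.\ $t$, $\dot\mu_i=\dot\mu^\pm$ for all $i\in S^\pm$.

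Divide the equation for $\mu_i$ by $h(\theta_i)$ and sum over $S^+$. The signum terms inside $S^+$ cancel. If $\mu^+>0$, the projection is inactive, so
\begin{equation}\label{top}
\dot\mu^+\sum_{i\in S^+}\frac1{h(\theta_i)}\le|S^+|\big(K_g-\omega(\mu^+)\big)-K_\mu e^+ .
\end{equation}
The right side is negative when $\mu^+>4D$. Therefore $\mu^+\le4D$ and $0\le\omega\le K_g$ throughout. Summing over $S^-$ and using $\Pi[\mu_i,w]\ge w$ gives
\begin{equation}\label{bottom}
\dot\mu^-\sum_{i\in S^-}\frac1{h(\theta_i)}\ge-2|S^-|K_g+K_\mu e^- .
\end{equation}
If $\mu^+>\mu^-$, then $\mu^+>0$, and $e^\pm\ge1$ by connectivity. Then \eqref{gains}, \eqref{top} and \eqref{bottom} give $\dot\mu^+\le0\le\dot\mu^-$. Since $\mu^+-\mu^-$ starts at zero, it remains zero.

(c) Clearly $\dot\theta_i\ge0$. The function $H(\vartheta)=\int_0^\vartheta\mathrm du/h(u)$ is strictly increasing. By (b), $\frac{\mathrm d}{\mathrm dt}H(\theta_i)=\frac N{2B}\bar\mu^\top\omega(\bar\mu)$ does not depend on $i$.
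\end{proof}

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} and condition \eqref{gains} hold. Then \eqref{algo} has a solution on $[0,T]$. Every solution satisfies
\begin{equation}\label{thetab}
\theta(t)\le\ln(2+Kt/B),\qquad0\le t\le T,
\end{equation}
and
\begin{equation}\label{bounds}
\left\{\begin{aligned}
\mathcal R^T&\le\frac12\|\Upsilon(0)-\Upsilon^*\|^2+\frac\kappa2\rho^2T,\\
\mathcal F^T_{\max}&\le\frac{4N\sqrt q\,D}{h(0)}+9NqD\int_0^{\theta(T)}\frac{\mathrm du}{h(u)} .
\end{aligned}\right.
\end{equation}
In particular, $\mathcal R^T=\mathcal O(1)$ if $L\le2m$. For any $\varepsilon>0$, the gain $h(u)=13NqD(1+u)^2/\varepsilon$ yields
\[
\mathcal F^T\le\mathcal F^T_{\max}\le\varepsilon\quad\text{and}\quad h(\theta(t))=\mathcal O(\varepsilon^{-1}\log^2t).
\]
\end{thm}
\begin{proof}
Consider a solution on an initial subinterval of $[0,T]$. Fix $y\in\Omega^\flat$ and let
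\[
V=\frac12\|\Upsilon-\one_N\otimes y\|^2+\frac N2\|\bar\mu\|^2=:V_1+V_2 .
\]
Lemma \ref{inv} gives $V_1\le ND^2/2$ and $V_2\le8NqD^2$, so $V\le B$. All differential relations below hold almost everywhere.

\textbf{Step 1} (dissipation): Let $Z=\sum_r\sum_{\{i,j\}\in\mathcal E}\|\Upsilon^i_r-\Upsilon^j_r\|$. By \eqref{proj}, \eqref{edge} and the convexity of $\bar\mu^\top g_i(t,\cdot)$,
\begin{align*}
\dot V_1\le{}&-e^{-\theta}\sum_i\langle\partial_{x_i}J_i(t,\Upsilon^i)+\kappa(x_i-c_i),x_i-y_i\rangle\\
&+h(\theta)\bar\mu^\top\big(g(t,y)-g(t,x)\big)-kZ .
\end{align*}
Joining $i$ to each $r$ by a simple path shows that $\|\Upsilon^i-x\|\le\sum_r\|\Upsilon^i_r-\Upsilon^r_r\|\le Z$. Since $e^{-\theta}\le1$, replacing each $\Upsilon^i$ by $x$ changes the first term by at most
\[
lZ\sum_i\|x_i-y_i\|\le\sqrt N\,lDZ\le kZ .
\]
Next, $\dot V_2=\sum_i\bar\mu^\top\dot\mu_i$. Apply \eqref{proj} with reference point $\mathbf 0_q$. The signum terms cancel, and
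\begin{align*}
\dot V_2&\le h(\theta)\bar\mu^\top\big(g(t,x)-N\omega(\bar\mu)\big)\\
&=h(\theta)\bar\mu^\top g(t,x)-2B\dot\theta .
\end{align*}
Adding these estimates gives
\begin{equation}\label{diss}
\dot V\le-e^{-\theta}\langle\tilde F(t,x),x-y\rangle+h(\theta)\bar\mu^\top g(t,y)-2B\dot\theta .
\end{equation}

\textbf{Step 2} (gain and regret): Let $W=e^\theta(V+B)$. Since $g(t,y)\le0$, $V\le B$ and $\dot\theta\ge0$, inequality \eqref{diss} yields
\begin{align*}
\dot W&\le-\langle\tilde F(t,x),x-y\rangle+e^\theta\dot\theta\,(V-B)\\
&\le-\langle\tilde F(t,x),x-y\rangle .
\end{align*}
Integrate, using $W(0)=V(0)+B$ and $W\ge Be^\theta$:
\begin{equation}\label{key}
\int_0^t\langle\tilde F(s,x),x-y\rangle\dd s+B\big(e^{\theta(t)}-1\big)\le V(0).
\end{equation}
The integrand is at least $-K$, and $V(0)\le B$. This proves \eqref{thetab}.

Local solutions exist by Lemma \ref{exist}, applied on the set $\{x\in\Omega,\ \mu_i\ge0,\ \theta_i\ge0\}$. Indeed, the factor $h(\theta_i)$ can be moved inside $\Pi$, and the projection does not affect $\dot\theta_i\ge0$. By Lemma \ref{inv} and \eqref{thetab}, solutions stay in a compact set and have bounded derivative. They therefore extend to $[0,T]$.

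Take $y=x^*$, so that $V(0)=\frac12\|\Upsilon(0)-\Upsilon^*\|^2$. Then \eqref{key} and Lemma \ref{gap} give the regret bound.

\textbf{Step 3} (fit): Sum the multiplier equations and use $\Pi[\mu_i,w]\ge w$:
\begin{equation}\label{gineq}
g(t,x)\le\frac{N\dot{\bar\mu}}{h(\theta)}+N\omega(\bar\mu).
\end{equation}
Fix $t_1\le t_2$ and a component $j$. The function $1/h(\theta(t))$ is positive and nonincreasing. By the second mean value theorem, for some $\xi\in[t_1,t_2]$,
\[
\int_{t_1}^{t_2}\frac{\dot{\bar\mu}_j}{h(\theta)}\dd t=\frac{\bar\mu_j(\xi)-\bar\mu_j(t_1)}{h(\theta(t_1))}\le\frac{4D}{h(0)} .
\]
A component of $\omega(\bar\mu)$ is nonzero only if that component of $\bar\mu$ exceeds $2D$. Hence
\[
N\|\omega(\bar\mu)\|\le\frac N{2D}\bar\mu^\top\omega(\bar\mu)=9NqD\,\frac{\dot\theta}{h(\theta)} .
\]
Integrating \eqref{gineq} over $[t_1,t_2]$ gives the fit bound in \eqref{bounds}. The last assertions follow from $\int_0^\infty(1+u)^{-2}\mathrm du=1$ and \eqref{thetab}.
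\end{proof}

\begin{rem}
Condition \eqref{old} implies $L\le l<2m$. Under it, Theorem \ref{main} keeps the regret bound of \cite{CQDQ}, with the same constant, and replaces $\mathcal O(\sqrt T)$ by $\varepsilon$. The constants $m$ and $L$ enter the proof only through Lemma \ref{gap}, so the fit bound holds whatever value $\kappa\ge0$ the players use.
\end{rem}

\begin{rem}
A sharper analysis of the plain saddle-point flow could not give this result. Take one player with $\Omega=[0,1]$, $J=\frac12(x-1)^2$, $g=x^\nu$ for an even $\nu\ge2$, and $x(0)=1$. The algorithm of \cite{CQDQ} becomes
\[
\dot x=\Pi_\Omega[x,1-x-\nu\mu x^{\nu-1}],\qquad\dot\mu=x^\nu .
\]
Then $\mu\le\mathcal F^T$ on $[0,T]$, so $\dot x\ge0$ whenever $x\le\xi:=\min\{\frac12,(2\nu\mathcal F^T)^{-1/(\nu-1)}\}$. Thus $x\ge\xi$ and $\mathcal F^T\ge T\xi^\nu$. For $T\ge1$, the fit is therefore at least a constant times $T^{(\nu-1)/(2\nu-1)}$. This exponent tends to $1/2$ as $\nu\to\infty$.
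\end{rem}

If a strictly feasible profile exists, the gain stays bounded, although the players know neither that profile nor its margin.

\begin{corollary}
In Theorem \ref{main}, suppose that $g(t,y)\le-\varsigma\one_q$ on $[0,T]$ for some $y\in\Omega$ and $\varsigma>0$. Then $\theta(T)\le\theta_\varsigma+\frac12$, where $\theta_\varsigma=[\ln(K/(h(0)\varsigma D))]_+$.
\end{corollary}
\begin{proof}
Use this $y$ in $V$, and consider times at which $\theta\ge\theta_\varsigma$. If $V>ND^2$, then $\|\bar\mu\|_1\ge\|\bar\mu\|>D$, and \eqref{diss} gives
\[
\dot V\le Ke^{-\theta}-h(0)\varsigma D-2B\dot\theta\le-2B\dot\theta .
\]
If $V\le ND^2$, then $\|\bar\mu\|\le\sqrt2D<2D$, so $\dot\theta=0$. Hence $2B\theta+[V-ND^2]_+$ is nonincreasing once $\theta$ has reached $\theta_\varsigma$. At that moment it is at most $2B\theta_\varsigma+B$.
\end{proof}

\subsection{Optimality of the Regret Bound}
The lower bounds apply to all \emph{causal algorithms}. Such an algorithm outputs a measurable trajectory $x(t)\in\Omega$ determined by a random seed and by the functions $J_i(s,\cdot)$, $g_i(s,\cdot)$ for all $i$ and all $s\le t$. It may be centralized. In this subsection it may also know $T$ and jump.

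\begin{thm}\label{lowreg}
Let $N\ge2$, $L>2m>0$ and $T>0$. Let all $\Omega_i$ equal one compact convex set $\Omega_0$ with more than one point. There is a family of games satisfying Assumptions \ref{A1} and \ref{A2}, with constants $m$, $L$, $l=2L$ and with $G,K_g$ independent of $T$, on which every causal algorithm has
\begin{equation}\label{lb1}
\sup\E[\mathcal R^T]\ge\frac\kappa2\rho^2T .
\end{equation}
Even over the members of the family with $g\equiv0$,
\begin{equation}\label{lb2}
\sup\E[\mathcal R^T]\ge\frac{3\kappa^2}{64L}\rho^2T .
\end{equation}
\end{thm}
\begin{proof}
Let $c_0,\rho_0$ be the center and radius of $\Omega_0$. By Lemma \ref{cheb}, there is a finitely supported random point $Y\in\Omega_0$ with $\E Y=c_0$ and $\|Y-c_0\|=\rho_0$. Draw it independently of the seed, and put $w=\one_N\otimes(Y-c_0)$. Then $\E w=0$ and $\|w\|=\rho$. It suffices to bound the regret on average over $Y$.

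For a target $a(t)\in\Omega_0$, take
\begin{equation}\label{swarm}
J_i=\frac m2\|x_i-a(t)\|^2+\frac{L-m}{2(N-1)}\sum_{j\ne i}\|x_i-x_j\|^2 .
\end{equation}
The Hessian of $J_i$ in $x_i$ is $L\mathbf I$. The Jacobian of $F$ is symmetric, with eigenvalues $m$ and $m+\frac{N}{N-1}(L-m)\le2L$. If all blocks of $y$ are equal, then
\begin{align}
\bar{\mathcal R}(t,x,y)&=m\langle y-\one_N\otimes a(t),x-y\rangle+\tfrac L2\|x-y\|^2\notag\\
&\ge-\tfrac{m^2}{2L}\|y-\one_N\otimes a(t)\|^2 .\label{late}
\end{align}
When $a(t)=c_0$ and $y=c+\lambda w$, the first line equals
\[
\tfrac\kappa2\lambda^2\rho^2+\tfrac L2\|x-c\|^2-(L-m)\lambda\langle x-c,w\rangle .
\]
If, in addition, $x(t)$ is independent of $Y$, it follows that
\begin{equation}\label{early}
\E\,\bar{\mathcal R}(t,x(t),c+\lambda w)\ge\tfrac\kappa2\lambda^2\rho^2 .
\end{equation}

\textbf{Step 1}: Let $a\equiv c_0$ and $\delta\in(0,1)$. Put $g_i=0$ for $t<(1-\delta)T$, and afterwards
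\[
g_i=\rho_0^2-\langle Y-c_0,x_i-c_0\rangle .
\]
This function is nonnegative on $\Omega_0$ and vanishes there only at $Y$. So $\Omega^\flat=\{c+w\}$ and $x^*=c+w$. Before time $(1-\delta)T$, the action is independent of $Y$. Using \eqref{early} before that time and \eqref{late} after it,
\[
\E\mathcal R^T\ge\tfrac\kappa2\rho^2(1-\delta)T-\tfrac{m^2}{2L}\rho^2\delta T .
\]
Letting $\delta\to0$ proves \eqref{lb1}.

\textbf{Step 2}: Let $g\equiv0$ and $\delta=\kappa/(2L)<\frac12$. Put $a(t)=c_0$ for $t<\delta T$, and $a(t)=Y$ afterwards. The point $c+(1-\delta)w\in\Omega$ is a zero of $\int_0^TF(t,\cdot)\dd t$, so it is $x^*$. By \eqref{early} and \eqref{late},
\[
\E\mathcal R^T\ge\frac{\rho^2T}2\,\delta(1-\delta)\Big(\kappa(1-\delta)-\frac{m^2\delta}L\Big).
\]
Here $\delta(1-\delta)\ge\kappa/(4L)$. Since $m<L/2$, the last factor is at least $\kappa/2-\kappa/8$. This proves \eqref{lb2}.
\end{proof}

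\begin{rem}
Start \eqref{algo} from $\Upsilon^i(0)=c$. For the constants of Theorem \ref{lowreg}, the minimax regret then lies between $\frac\kappa2\rho^2T$ and $\frac\kappa2\rho^2T+\frac N2\rho^2$. Distributed operation and constant fit thus cost at most an additive constant. Two-phase constructions are a familiar device; \cite{CAWX} uses one to show that two notions of regret are incompatible in zero-sum games.
\end{rem}

\subsection{Optimal Fit Under a Speed Limit}
Large gains demand fast motion, as already noted in \cite{PR}. The following results quantify how much speed a small fit requires. Throughout, $v:[0,\infty)\to[1,\infty)$ is continuous and nondecreasing.

\begin{corollary}\label{speed}
In Theorem \ref{main}, take $h(u)=v(B[e^u-2]_+/K)$ and $T\ge1$. Then the regret bound in \eqref{bounds} holds, and
\[
\|\dot x_i(t)\|\le Cv(t),\qquad\mathcal F^T_{\max}\le C\Big(1+\int_1^T\frac{\mathrm dt}{tv(t)}\Big),
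\]
where $C$ depends only on $N,q,D,G,l,\kappa$ and $k$.
\end{corollary}
\begin{proof}
By \eqref{thetab}, $h(\theta(t))\le v(t)$. Since $\|\Pi_S[z,w]\|\le\|w\|$, Lemma \ref{inv} gives
\[
\|\dot x_i\|\le G+(l+\kappa)D+kN+4\sqrt q\,DG\,v(t).
\]
Moreover $h\ge1$, and the substitution $u=\ln(2+Kt/B)$ gives
\[
\int_0^{\theta(T)}\frac{\mathrm du}{h(u)}\le\ln\Big(2+\frac KB\Big)+\int_1^T\frac{\mathrm dt}{tv(t)} .
\]
Insert this in \eqref{bounds}.
\end{proof}

For the converse, let $\mathcal T_n$ be the following class of games. Every $\Omega_i$ is the unit ball of $\R^n$, and $q=1$. Player $1$ has
\[
J_1=\tfrac12\|x_1-a(t)\|^2,\qquad g_1=\langle b(t),x_1\rangle-\beta(t),
\]
with piecewise constant data satisfying $\|a\|,\|b\|\le1$ and $0\le\beta\le1$. The other players have $J_i=\frac12\|x_i\|^2$ and $g_i=0$. The origin is always feasible, and the constants in Assumption \ref{A1} do not depend on $n$. Also $m=m_0=L=l=1$, so even \eqref{old} holds.

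The proof below waits until the player approaches a target and then cuts that target off. This scheme, with geometrically growing phases and mean actions, is used for movement lower bounds in \cite{SC}, which builds on work of Krishna et al. Cuts by separated spherical caps are used in \cite{BMV}.

\begin{thm}\label{lowfit}
Let $n\ge2$, $\gamma\in(0,\frac12]$ and $C_0\ge0$. Suppose that on every game in $\mathcal T_n$, a causal algorithm has a.c.\ trajectories with $\|\dot x_1(t)\|\le v(t)$, and $\E\mathcal R^T\le C_0+\gamma^2T/16$ for all $T$. Put
\[
M=\big\lceil(2\gamma)^{-(n-1)/2}\big\rceil,\qquad\tau_j=(2C_0+1)(49/\gamma^2)^j .
\]
Then there is a game in $\mathcal T_n$ on which, for all $T$,
\begin{equation}\label{lb3}
\E\mathcal F^T\ge\frac{\gamma^2}8\sum_{1\le j\le M,\ \tau_j\le T}\frac1{v(\tau_j)} .
\end{equation}
\end{thm}
\begin{proof}
By comparison of volumes, a maximal $\sqrt{2\gamma}$-separated subset of the unit ball of $\R^{n-1}$ has at least $M$ points. Lifting them to the upper unit hemisphere does not decrease distances. This gives unit vectors $u_1,\dots,u_M\in\R^n$ with $\langle u_i,u_j\rangle\le1-\gamma$ for $i\ne j$.

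Let $a(t)=u_j$ on $[\tau_{j-1},\tau_j)$ for $1\le j\le M$, and $a(t)=0$ otherwise. Let $\Gamma_0$ be the game with this target and $g\equiv0$. The game $\Gamma_j$ will be obtained from $\Gamma_{j-1}$ by setting
\begin{equation}\label{cut}
g_1(t,x_1)=\langle u_j,x_1\rangle-(1-\gamma)
\end{equation}
on one window inside $[\tau_{j-1},\tau_j)$.

\textbf{Step 1}: Run the algorithm on $\Gamma_{j-1}$, and let $s=48\tau_{j-1}/\gamma^2$. We claim that for some $t_j\in[\tau_{j-1},s]$,
\begin{equation}\label{visit}
\E\langle u_j,x_1(t_j)\rangle\ge1-\gamma/2 .
\end{equation}
Otherwise, Jensen's inequality gives $\E\|x_1(t)-u_j\|^2\ge\gamma^2/4$ on this interval. The costs are decoupled, so the VGNE minimizes the total cost over $\Omega^\flat$. The profile $\col(u_j,0,\dots,0)$ satisfies all earlier cuts, and $J_1(t,u_j)\le2$ at all times. Comparing with this profile,
\[
\E\mathcal R^s\ge\frac{\gamma^2}8(s-\tau_{j-1})-2\tau_{j-1}\ge\frac72\tau_{j-1}.
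\]
The hypothesis gives $\E\mathcal R^s\le C_0+3\tau_{j-1}$. This contradicts $\tau_{j-1}>2C_0$ and proves the claim.

Define $\Gamma_j$ by imposing \eqref{cut} on $[t_j,t_j+\Delta_j)$, where $\Delta_j=\gamma/(2v(\tau_j))$. This window ends before $\tau_j$, because $\Delta_j\le\frac14$ and $\tau_j-s\ge4$.

\textbf{Step 2}: Run the algorithm on $\Gamma_M$. This game agrees with $\Gamma_{j-1}$ before $t_j$, so \eqref{visit} persists by causality and continuity. On the $j$th window, the speed limit gives
\[
\E\,g(t,x(t))\ge\frac\gamma2-v(\tau_j)(t-t_j)\ge0 .
\]
The integral of this lower bound over the window is $\gamma^2/(8v(\tau_j))$. Outside the windows $g=0$. Since $\mathcal F^T\ge\int_0^Tg(t,x(t))\dd t$, inequality \eqref{lb3} follows.
\end{proof}

\begin{corollary}\label{iff}
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem \ref{lowfit} with $\gamma=\frac18$, if $T\ge\tau_1$ and $n\ge1+\log_2\ln T$, then some game in $\mathcal T_n$ has
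\[
\E\mathcal F^T\ge\frac1{4200}\int_{\tau_1}^T\frac{\mathrm dt}{tv(t)} .
\]
\item[(b)] Speed $\mathcal O(v(t))$, regret $\mathcal O(1)$ and fit $\mathcal O(1)$ are jointly achievable on all $\mathcal T_n$, with constants independent of $n$, if and only if $\int_1^\infty\mathrm dt/(tv(t))<\infty$.
\item[(c)] No causal algorithm has bounded speed, $o(T)$ regret and $\mathcal O(1)$ fit uniformly on $\mathcal T_6$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Here $M=2^{n-1}\ge\ln T$, so $\tau_M>T$. Also $\int_{\tau_j}^{\tau_{j+1}}\mathrm dt/(tv(t))\le\ln(3136)/v(\tau_j)$, and $512\ln3136<4200$. Now apply \eqref{lb3}.

(b) Sufficiency is Corollary \ref{speed} with $\Upsilon(0)=0$ and $D=2\sqrt N$. Necessity is (a), applied to a constant multiple of $v$.

(c) Take $v$ constant. Uniformly sublinear regret satisfies the hypothesis of Theorem \ref{lowfit} for every $\gamma$, with $C_0$ depending on $\gamma$. At $T=\tau_M$, \eqref{lb3} gives $\E\mathcal F^T\ge\gamma^2(2\gamma)^{-5/2}/(8v)$, which is unbounded as $\gamma\to0$.
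\end{proof}

For instance, speed $\log^{1+\eta}t$ suffices for a dimension-independent constant fit for every $\eta>0$. At speed $\log t$, the optimal order is $\log\log T$.

\section{Illustrative Examples}\label{EX}
The two types of game used in \cite{CQDQ} are examined here analytically. In both, the action sets and coupling constraints are arbitrary subject to Assumptions \ref{A1} and \ref{A2}.

\subsection{Online UAV Swarm Game}
An even number $N\ge4$ of vehicles on a ring follow bounded targets $r_i(t)$, with
\[
J_i=\alpha\|x_i-r_i(t)\|^2+\beta\sum_{j\in\mathcal N_i}\|x_i-x_j\|^2,\quad\alpha,\beta>0 .
\]
The largest Laplacian eigenvalue of the ring is $4$. Thus $m=2\alpha$, $m_0=L=2\alpha+4\beta$ and $l=2\alpha+8\beta$. Condition \eqref{old} reads $\alpha>6\beta$. Theorem \ref{main} gives constant regret for $\alpha\ge2\beta$, and constant fit for all $\alpha$ and $\beta$.

\subsection{Online Nash-Cournot Game}
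Let $N\ge2$ firms choose quantities $x_i\in\R$, with
\[
J_i=\alpha x_i^2-x_i\Big(\chi_i(t)-\beta\sum_jx_j\Big),\quad\alpha\ge0,\ \beta>0,
\]
where the $\chi_i$ are bounded. The Jacobian of $F$ is $(2\alpha+\beta)\mathbf I+\beta\one\one^\top$. Thus $m=2\alpha+\beta$, $m_0=L=2\alpha+2\beta$ and $l=2\alpha+(N+1)\beta$.

Condition \eqref{old} reads $\alpha>(N-1)\beta$, which excludes linear production costs. In contrast, $L\le2m$ always holds. Every such market therefore admits constant regret and constant fit. The classical case $\alpha=0$ lies exactly on the threshold $L=2m$.

\section{Conclusion}\label{CO}
Adding one local scalar per player to a saddle-point scheme makes the fit of an online game constant. Constant regret can be guaranteed exactly when $L\le2m$, and beyond that threshold the same algorithm is minimax optimal up to an additive constant for identical action sets. The speed required for constant fit is characterized by an integral test.

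The analysis uses continuous, noiseless communication to keep the multipliers in exact agreement, so the event-triggered and noisy settings of \cite{CQDQ} are not covered. Bounds on $\int_0^T\|[g(t,x(t))]_+\|\dd t$, and the exact growth of the fit at bounded speed in a fixed dimension, are also not addressed.

\end{document}
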